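\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}

\newtheorem{theorem}{\large Theorem}
\newtheorem{proposition}[theorem]{\large Proposition}
\newtheorem{lemma}[theorem]{\large Lemma}

\begin{document}
\title{A binomial tail bound and the selected value in Robbins' problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gnedin and Iksanov proved that if one of $n$ independent uniform $[0,1]$ variables is selected, in any manner, so that the $p$th moment of its {\it rank} stays bounded, then the $p$th moment of its {\it value} is $O(n^{-p})$. We derive this in a few lines by counting the observations below a fixed level. The resulting bound is explicit and holds for every $n$ and $p>0$. A separate argument shows that the scaled $p$th moment of the value converges under the stopping rule which minimises the $p$th moment of the rank.
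\end{abstract}

\paragraph{1.} Consider independent uniform $[0,1]$ observations $X_1,\dots,X_n$, revealed one at a time, and let $R_j:=\#\{i: X_i\leq X_j\}$ be the rank of $X_j$ in the whole sample. For fixed $p>0$ let $v_n$ be the minimum of $\ex R_\tau^p$ over the stopping times $\tau\in\{1,\dots,n\}$ of this sequence, and let $\tau_n$ attain the minimum. The case $p=1$ is Robbins' problem, surveyed in \cite{BrSurv}. Its optimal rule depends on the entire history \cite{GnRank}, and $\lim_n v_n$ is still unknown, although a recent computer-assisted proof places it between $2.303$ and $2.3083$ \cite{Grau}.

A conjecture going back to Assaf and Samuel-Cahn \cite{Assaf}, and recalled by Bruss and Swan \cite{BrSw}, was that $n\ex X_{\tau_n}$ is bounded in Robbins' problem. Gnedin and Iksanov \cite{GnIks} proved it, and extended it to all $p>0$ and to selections which may anticipate the future. They represent the order statistics by sums of exponential variables and dominate these sums using the supremum of a random walk with negative drift. The moments of the supremum are controlled by a result from \cite{AlsIks}, and the normalising sum by a large deviation estimate. We know of no other proof. Here we obtain their theorem in the following explicit form.

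\begin{proposition}\label{main}
Let $p>0$. For every $n$ and every random index $\sigma_n\in\{1,\dots,n\}$, whatever its dependence on the sample,
\begin{equation}\label{moment}
n^p\,\ex X_{\sigma_n}^p\leq 2^p\,\ex R_{\sigma_n}^p+8^p\,\Gamma(p+1).
\end{equation}
Thus $\limsup_n\ex R_{\sigma_n}^p<\infty$ implies $\limsup_n n^p\,\ex X_{\sigma_n}^p<\infty$. For the optimal stopping times $\tau_n$, the sequence $n^p\,\ex X_{\tau_n}^p$ is bounded and has a limit.
\end{proposition}

\noindent
The point is that a large observation can have a small rank only if the sample contains unusually few small observations, and this event does not involve the selection. No random walk, representation of order statistics or passage to the limit is needed for (\ref{moment}).

Section 2 replaces the whole argument of \cite{GnIks}. Section 3 proves the boundedness of $v_n$, which is quoted there from earlier work. Section 4 is a supplement on the existence of the limit: the statement in the arXiv version of \cite{GnIks} has `$\lim$', while its proof bounds the upper limit.

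\paragraph{2.} We use two standard devices, the passage from order statistics to binomial counts and Chernoff's exponential bound \cite{Chernoff}.

\begin{proof}[Proof of (\ref{moment})]
Write $\sigma=\sigma_n$ and $N_t:=\#\{j: nX_j\leq t\}$. For $0<t<n$ this count is binomial$(n,t/n)$, so by Markov's inequality
$$
\pr(N_t\leq t/2)\leq e^{t/2}\,\ex e^{-N_t}
=e^{t/2}\Big(1-(1-e^{-1})\frac tn\Big)^n\leq e^{-(1/2-1/e)t}\leq e^{-t/8}.
$$
If $nX_\sigma>t$ then $R_\sigma>N_t$, so either $2R_\sigma>t$ or $N_t\leq t/2$. Therefore
\begin{equation}\label{tail}
\pr(nX_\sigma>t)\leq \pr(2R_\sigma>t)+e^{-t/8}.
\end{equation}
This also holds for $t\geq n$, when the left side is zero. Multiply by $pt^{p-1}$ and integrate over $t>0$.
\end{proof}

The same lines cover the limiting form of the problem considered in \cite{GnRank,GnIks}, where the value of rank $k$ is the $k$th point $S_k$ of a unit Poisson process. The number $N_t$ of points in $[0,t]$ then has $\ex e^{-N_t}=e^{-(1-1/e)t}$, whence $\ex S_\kappa^p\leq 2^p\,\ex\kappa^p+8^p\,\Gamma(p+1)$ for every positive integer random variable $\kappa$.

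\paragraph{3.} To apply (\ref{moment}) to $\tau_n$ we need the known fact that $\sup_n v_n<\infty$. It can be checked with a hyperbolic threshold, as in \cite{BrFer,GnRank}. Put $b=p+1$ and let $\theta$ be the first $j$ with $X_j\leq b/(n-j+1)$. For $b<t<n$ and $\ell=\lceil bn/t\rceil$, the event $nX_\theta>t$ requires that the thresholds $b/n,\dots,b/\ell$ were all exceeded. By Bernoulli's inequality,
$$
\pr(nX_\theta>t)\leq\prod_{k=\ell}^n\Big(1-\frac bk\Big)\leq\prod_{k=\ell}^n\Big(1-\frac1k\Big)^b
=\Big(\frac{\ell-1}{n}\Big)^b\leq\Big(\frac bt\Big)^b,
$$
and the final bound is trivial for all other $t>0$. Next, $nX_\theta\leq t$ implies $R_\theta\leq N_t$, and $\pr(N_t>2t)\leq e^{-2t}\,\ex e^{N_t}\leq e^{(e-3)t}$. Hence
$$
\pr(R_\theta>2t)\leq \min\{1,(b/t)^b\}+e^{(e-3)t}.
$$
The right side does not depend on $n$ and is integrable against $pt^{p-1}\,dt$. So $v_n\leq\ex R_\theta^p$ is bounded, and by (\ref{moment}) so is $n^p\,\ex X_{\tau_n}^p$.

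\paragraph{4.} To pass from boundedness to convergence, we show that nearly optimal rules make nearly the same choice, and then compare two sample sizes.

Let ${\cal F}_j$ be generated by $X_1,\dots,X_j$. The costs of stopping and of continuing are given by backward induction: $G_j:=\ex[R_j^p\,|\,{\cal F}_j]$, $V_n:=G_n$, and for $j<n$
$$
C_j:=\ex[V_{j+1}\,|\,{\cal F}_j],\qquad V_j:=G_j\wedge C_j,\qquad D_j:=G_j-C_j.
$$
Then $v_n=\ex V_1$. A {\it randomised} stopping time may also use a variable which is known from the start and independent of the sample. For such a time $\theta$, optional stopping of the martingale $V_j-\sum_{i<j}(C_i-V_i)$ gives
\begin{equation}\label{regret}
\ex R_\theta^p-v_n=\ex\Big[G_\theta-V_\theta+\sum_{i<\theta}(C_i-V_i)\Big]\geq0 .
\end{equation}
This identity is standard; a Poisson form is used in \cite[Proposition 3]{Grau}. We combine it with a quantitative version of the observation that $G_j$ and $C_j$ are monotone in $X_j$ in opposite directions (see \cite{GnRank} and \cite[Section 2.1]{GnCar}).

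\begin{lemma}\label{stable}
If randomised stopping times $\theta_n$ satisfy $\epsilon_n:=\ex R_{\theta_n}^p-v_n\to0$, then $\pr(\theta_n\neq\tau_n)\to0$.
\end{lemma}

\begin{proof}
We may take $\tau_n$ to be the first $j<n$ with $D_j\leq0$, or $n$ if there is none, since any other optimal rule can itself serve as $\theta_n$. With $J:=\theta_n\wedge\tau_n$, identity (\ref{regret}) yields
\begin{equation}\label{gap}
\ex\big[\,|D_J|;\ \theta_n\neq\tau_n\big]\leq\epsilon_n .
\end{equation}

Fix an integer $K\geq1$ and let $n\geq2K$. Call the index $j$ {\it good} if
$$
nX_j\leq K,\qquad \#\{i\leq j: X_i\leq X_j\}\leq K,\qquad n-j\geq n/K^2 .
$$
The moments $\ex R_J^p\leq2v_n+\epsilon_n$ are bounded, and by (\ref{moment}) so are $\ex(nX_J)^p$. Thus $J$ violates one of the first two conditions with probability at most $AK^{-p}$, where $A$ does not depend on $n$ or $K$. The probability that some index satisfies the first condition and violates the third is at most $(n/K^2+1)K/n=1/K+K/n$.

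Now fix $j<n$ and $X_1,\dots,X_{j-1}$, and regard $G_j,C_j,D_j$ as functions of $X_j$. Every $G_i$ with $i>j$ is nonincreasing in $X_j$, hence by the recursion so is $C_j$. Let $x<y$ be two values of $X_j$ which make $j$ good. Raising $X_j$ from $x$ to $y$ never lowers $R_j$. It raises $R_j^p$ by at least $\Delta:=\min_{1\leq k\leq K}((k+1)^p-k^p)$ if one later observation falls in $(x,y]$ and the other later ones exceed $y$. Since $(1-y)^n\geq(1-K/n)^n\geq4^{-K}$,
$$
D_j(y)-D_j(x)\geq\Delta\,(n-j)(y-x)(1-y)^{n-j-1}\geq cn(y-x),
$$
where $c:=\Delta K^{-2}4^{-K}>0$. It follows that $\pr(j\mbox{ is good},\,|D_j|\leq\delta)\leq2\delta/(cn)$ for $\delta>0$. Summing over $j$, and applying Markov's inequality to (\ref{gap}), we obtain
$$
\pr(\theta_n\neq\tau_n)\leq \frac{A}{K^p}+\frac1K+\frac Kn+\frac{2\delta}{c}+\frac{\epsilon_n}{\delta}.
$$
Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$.
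\end{proof}

We compare sample sizes by deleting the largest observations, the device used to prove that $v_n$ increases (see \cite{BrFer} and \cite[Proposition 2.1]{GnCar}). Take a sample of size $m>n$. Let $Y$ be its $(n+1)$st smallest value, and let $\rho_m$ be the rank selected by $\tau_m$. The $n$ observations below $Y$, divided by $Y$ and listed in order of arrival, form a uniform sample of size $n$, independent of the positions and values of the other $m-n$. In this smaller sample let $\theta$ select the same observation as $\tau_m$ if $\rho_m\leq n$, and the last observation otherwise. Then $\theta$ is a randomised stopping time with $R_\theta\leq\rho_m\wedge n$, so
\begin{equation}\label{squeeze}
v_n\leq\ex R_\theta^p\leq\ex(\rho_m\wedge n)^p\leq v_m .
\end{equation}
Thus $v_n$ increases to a limit $v$, which is finite by Section 3, and $\ex(\rho_m^p-n^p)^+\leq v-v_n$ for all $m$ and $n$. The variables $\rho_m^p$ are therefore uniformly integrable. By (\ref{tail}) so are the variables $W_m:=(mX_{\tau_m})^p$, each computed from its own sample of size $m$.

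Finally, let $n\to\infty$ with arbitrary $m=m(n)>n$. By Markov's inequality, (\ref{squeeze}) and Lemma \ref{stable}, the event $\{\rho_m\leq n,\ \theta=\tau_n\}$ has probability tending to one. On this event $W_m=(mY/n)^p\,W_n$. The beta variable $Y$ has mean $(n+1)/(m+1)$ and variance at most $(n+1)/(m+1)^2$, so $mY/n\to1$ in probability. Hence $W_m-W_n\to0$ in probability, and in $L^1$ by uniform integrability. As $m(n)$ was arbitrary, $\ex W_n$ is a Cauchy sequence. This proves the last assertion of Proposition \ref{main}.

\end{document}
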